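# INHERITANCE OF CONSTRAINT QUALIFICATIONS BY RELAXATION METHODS FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow and Schwartz suggested that the relaxed problems of Scholtes and of Lin and Fukushima locally inherit the constant rank condition (CRCQ) and the constant positive linear dependence condition (CPLD) from their MPEC versions. We show that exactly one of these four implications is true, namely that of CPLD for the Scholtes scheme. CRCQ is not preserved by any scheme that imposes the same finitely many smooth inequalities on each complementarity pair, if the resulting sets contain the complementarity set and shrink to it. We then give the Scholtes scheme individual parameters $\tau_i\sim\kappa_it^{\alpha_i}$. This rule preserves CRCQ for all problems with $l$ pairs if and only if the exponents satisfy an explicit nonresonance condition. For integer exponents, nonresonance forces $\max_i\alpha_i\ge \mathrm{Fib}_{l+2}-1$, where $\mathrm{Fib}_k$ is the $k$-th Fibonacci number, and it can be achieved with $\max_i\alpha_i=2^l-1$. We also show that the Steffensen–Ulbrich problems locally satisfy the Abadie condition under MPEC-CPLD for small parameters.

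**Key Words:** Complementarity constraints, Relaxation method, Constant rank constraint qualification, Lagrange multipliers, Lower bound

**Mathematics Subject Classification:** 90C30, 90C33, 90C46

## 1 Introduction

This paper concerns the mathematical program with complementarity (or equilibrium) constraints, MPEC for short,

$$
\begin{array}{lll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le0 & (i=1,\dots,m),\\
& h_i(x)=0 & (i=1,\dots,p),\\
& G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0 & (i=1,\dots,l),
\end{array}\tag{1}
$$

with $C^1$ data on $\mathbb R^n$ and feasible set $X$.

A relaxation method replaces (1) by nonlinear programs that depend on a small parameter $t>0$. Its convergence theory starts from KKT points of these programs, so one has to know which constraint qualifications they satisfy. Hoheisel, Kanzow and Schwartz [10] examined this question for five schemes. Near a feasible point of (1), and for small $t$, they obtain

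- MFCQ under MPEC-MFCQ for the schemes of Scholtes [21] and Lin and Fukushima [17],
- ACQ under MPEC-LICQ for the scheme of Steffensen and Ulbrich [23],
- GCQ under MPEC-LICQ for the schemes of Kadrani et al. [12] and Kanzow and Schwartz [13].

At the end of [10, Section 3], they suggest that the first two schemes also turn MPEC-CRCQ into CRCQ and MPEC-CPLD into CPLD, and that essentially every MPEC constraint qualification is inherited in this way. These two conditions are of particular interest because, unlike MPEC-MFCQ, they hold whenever the constraint functions are affine. See [16] for a recent application in which this difference matters.

Later work has weakened the assumptions for stationarity of limit points [2, 19] and treated inexact solutions [14]. Under MPEC-LICQ, a tailored form of LICQ is inherited by the disjunctive regularization in [15]. These results do not decide the implications proposed in [10], and we know of no earlier resolution.

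Our contributions are as follows.

- The Scholtes problems inherit CPLD (Theorem 3.1). The Lin–Fukushima problems can have no KKT point even for affine data (Example 3.3).
- For the Steffensen–Ulbrich problems, MPEC-CPLD can replace MPEC-LICQ (Theorem 3.4).
- No scheme that treats all pairs alike, in the sense of Section 4.1, preserves CRCQ (Theorem 4.2).
- Among Scholtes parameter rules that are asymptotic to powers of $t$, we characterize those that preserve CRCQ for all MPECs with $l$ pairs (Theorem 4.4).
- Polynomial rules with this property exist, but their degree must be exponential in $l$ (Theorem 4.5).

Section 2 collects definitions and auxiliary results. Section 3 goes through the individual schemes, Section 4 is devoted to CRCQ, and Section 5 contains concluding comments.

## 2 Preliminaries

### 2.1 Standard and MPEC-tailored Constraint Qualifications

We use the linear independence, Mangasarian–Fromovitz, Abadie and Guignard conditions (LICQ, MFCQ, ACQ, GCQ) with their usual meaning. A family of gradients of active constraints is *positive-linearly dependent* if it admits a nontrivial linear relation whose coefficients are nonnegative for the inequalities, written in the form "$\le0$". A feasible point of a nonlinear program satisfies

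- *CRCQ* [11] if the gradients of every subfamily of its active constraints have constant rank in a neighborhood;
- *CPLD* if every subfamily of active gradients that is positive-linearly dependent at the point is linearly dependent in a neighborhood.

Each of MFCQ and CRCQ implies CPLD. Moreover, CPLD implies ACQ, ACQ implies GCQ, and a local minimizer satisfying GCQ is a KKT point; see [10, Section 2.1].

Fix $x^*\in X$. Let $\mathcal F$ be the family of those functions among $g_i,h_i,G_i,H_i$ that vanish at $x^*$, with repetitions counted separately. The *tightened program* imposes $g_i\le0$ for $g_i\in\mathcal F$ and $F=0$ for all other $F\in\mathcal F$. As in [10], MPEC-LICQ, MPEC-MFCQ, MPEC-CRCQ and MPEC-CPLD mean that the tightened program satisfies the corresponding standard condition at $x^*$.

For $x$ near $x^*$, we write

$$
Z(x):=\{F\in\mathcal F\mid F(x)=0\},
$$

and we let $P(x)$ consist of those $G_i,H_i\in\mathcal F$ that are positive at $x$.

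**Remark 2.1** Positive-linear independence persists under small perturbations, and $\mathcal F$ has finitely many subfamilies. Under MPEC-CPLD, there is therefore an open neighborhood $N$ of $x^*$ with the following property. If a subfamily of $\mathcal F$ has positive-linearly dependent gradients, in the sense of the tightened program, at some point of $N$, then these gradients are linearly dependent throughout $N$.

### 2.2 Auxiliary Results

The first lemma is a classical fact on functional dependence.

**Lemma 2.2** *Let $F_0,\dots,F_r$ be $C^1$ functions vanishing at $x^*$. Suppose that $\nabla F_1(x^*),\dots,\nabla F_r(x^*)$ are linearly independent and that $\nabla F_0(x),\dots,\nabla F_r(x)$ are linearly dependent for all $x$ near $x^*$. Then $F_0=\chi(F_1,\dots,F_r)$ near $x^*$ for a $C^1$ function $\chi$ with $\chi(0)=0$. For $r=0$, this means that $F_0$ vanishes near $x^*$.*

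**Proof.** Complete $F_1,\dots,F_r$ to local coordinates that map a neighborhood of $x^*$ onto a box. The partial derivatives of $F_0$ with respect to the added coordinates vanish. □

The next estimate is our tool for CPLD. Its proof is related to the argument by which Andreani, Martínez and Schuverdt [3] derive quasinormality from CPLD.

**Lemma 2.3** *Let MPEC-CPLD hold at $x^*$. Then there are $\varepsilon>0$ and a neighborhood $N$ of $x^*$ such that*

$$
\Big\|\sum_{F\in Z(x)\cup P(x)}c_F\nabla F(x)\Big\|\ \ge\ \varepsilon\sum_{F\in P(x)}c_F \tag{2}
$$

*for all $x\in N$ and all coefficients that are nonnegative on $P(x)$ and on the functions $g_i\in Z(x)$.*

**Proof.** Call coefficients with these signs admissible. If the assertion fails, there are $x^k\to x^*$ and admissible $c^k$ such that $\sum_{F\in P(x^k)}c^k_F=1$ and the left side of (2) tends to zero. We may assume that $Z=Z(x^k)$ and $P=P(x^k)$ do not depend on $k$.

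By Carathéodory's lemma, the part of the sum belonging to $Z$ can be rewritten, with admissible coefficients, using a subfamily $Z'\subseteq Z$ whose gradients at $x^k$ are linearly independent. Along a subsequence, $Z'$ is fixed. Divide the new coefficient vector by its $\ell_1$-norm, which is at least one, and pass to a limit. This gives a nontrivial admissible relation

$$
\sum_{F\in Z'\cup P}c_F\nabla F(x^*)=0 .
$$

Among all such relations, choose one with minimal support $\mathcal C$. Every proper subfamily of $\mathcal C$ has independent gradients at $x^*$. Otherwise we could add a multiple of a relation on that subfamily, stopping when the first coefficient reaches zero. This would preserve the signs and leave a smaller, nonempty support.

By MPEC-CPLD, the gradients of $\mathcal C$ are dependent near $x^*$. In particular, $\mathcal C\not\subseteq Z'$, so $\mathcal C\cap P\neq\emptyset$. Lemma 2.2 expresses one member $F_0$ of $\mathcal C$ as a function $\chi$ of the others, and the partial derivatives of $\chi$ at zero are $-c_F/c_{F_0}$. Hence

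$$
\sum_{F\in\mathcal C}c_FF(x^k)=o\Big(\max_{F\in\mathcal C}|F(x^k)|\Big).
$$

This is impossible, because $F(x^k)=0$ on $Z'$, while $c_F>0$ and $F(x^k)>0$ on $\mathcal C\cap P$. □

Under MPEC-CRCQ, there are directions that increase any chosen functions at almost the same relative rate, however different their sizes are. The construction uses a greedy basis ordered by magnitude, a device familiar from the study of tropical linear spaces [5].

**Lemma 2.4** *Let MPEC-CRCQ hold at $x^*$, let $\emptyset\ne\mathcal A\subseteq\mathcal F$, and let $x^k\to x^*$. Along a subsequence, there are vectors $d^k$ with*

$$
\|d^k\|=O\Big(\max_{F\in\mathcal A}|F(x^k)|\Big),\qquad
\nabla F(x^k)^Td^k=(1+o(1))F(x^k)\quad(F\in\mathcal A).
$$

*In particular, $\nabla F(x^k)^Td^k=0$ whenever $F\in\mathcal A$ and $F(x^k)=0$.*

**Proof.** Along a subsequence, one fixed ordering of $\mathcal A$ makes the numbers $|F(x^k)|$ nondecreasing for every $k$. Go through $\mathcal A$ in this order, and select a function whenever its gradient at $x^*$ is not in the span of those already selected. Call the selected family $\mathcal B$. For large $k$, the system

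$$
\nabla F(x^k)^Td=F(x^k)\qquad(F\in\mathcal B)
$$

has full row rank, and its minimum norm solution $d^k$ satisfies the asserted bound.

Let $F\in\mathcal A\setminus\mathcal B$, and let $F_1,\dots,F_r$ be the members of $\mathcal B$ preceding it. MPEC-CRCQ and Lemma 2.2 give $F=\chi(F_1,\dots,F_r)$ near $x^*$. With $w^k:=(F_1(x^k),\dots,F_r(x^k))$, we obtain

$$
\nabla F(x^k)^Td^k-F(x^k)=\nabla\chi(w^k)^Tw^k-\chi(w^k)=o(\|w^k\|_\infty).
$$

The ordering ensures that $\|w^k\|_\infty\le|F(x^k)|$. □

## 3 Constraint Qualifications for the Relaxed Problems

All schemes retain the objective and the constraints $g\le0$, $h=0$.

### 3.1 The Scheme by Scholtes

For $\tau\in(0,\infty)^l$, the program $R^S(\tau)$ replaces the complementarity constraints by

$$
G_i(x)\ge0,\qquad H_i(x)\ge0,\qquad G_i(x)H_i(x)\le\tau_i\qquad(i=1,\dots,l).
$$

We denote its feasible set by $X^S(\tau)$. The method studied in [10, 21] has $\tau=(t,\dots,t)$. Separate parameters for the pairs have been used before, for instance in [8].

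At a feasible $x$ near $x^*$, the active constraints are those in $Z(x)$ together with the products indexed by

$$
J(x;\tau):=\{i\mid G_i(x)H_i(x)=\tau_i\}.
$$

**Theorem 3.1** *Let MPEC-CPLD hold at $x^*\in X$. Then there is a neighborhood $N$ of $x^*$ such that, for every $\tau\in(0,\infty)^l$, CPLD holds for $R^S(\tau)$ at all points of $N\cap X^S(\tau)$.*

**Proof.** Take $N$ as in Remark 2.1 and Lemma 2.3. Consider a positive-linear dependence among the active gradients at $x\in N\cap X^S(\tau)$:

$$
\sum_{F\in Z(x)}c_F\nabla F(x)+\sum_{i\in J(x;\tau)}\delta_i\big(H_i(x)\nabla G_i(x)+G_i(x)\nabla H_i(x)\big)=0. \tag{3}
$$

Here $\delta_i\ge0$ and $G_i(x),H_i(x)>0$ for $i\in J(x;\tau)$. Let $\sigma\ge0$ be the sum of the coefficients in (3) of the gradients of functions in $P(x)$.

The terms not covered by Lemma 2.3 have the form $\delta_iH_i(x)\nabla G_i(x)$ with $G_i(x^*)>0=H_i(x^*)$, or the symmetric form. The norm of such a term is

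$$
\delta_iG_i(x)\cdot\frac{H_i(x)}{G_i(x)}\|\nabla G_i(x)\| .
$$

The first factor is a summand of $\sigma$, and the second tends to zero as $x\to x^*$. After shrinking $N$, independently of $\tau$, these terms have total norm at most $\varepsilon\sigma/2$.

Now (2) and (3) give $\varepsilon\sigma\le\varepsilon\sigma/2$, so $\sigma=0$. Every active product has a factor in $P(x)$, and hence $\delta=0$. Thus (3) involves only $Z(x)$. By Remark 2.1, the gradients in its support remain dependent near $x$. □

The more general expectation that any constraint qualification is inherited already fails for a mild weakening of CRCQ.

**Example 3.2** Let $n=2$, $f(x)=-x_2$, and

$$
G_1(x)=x_1,\quad G_2(x)=-x_1-x_2^2,\quad G_3(x)=x_2,\qquad H_1=H_2=H_3=1 .
$$

At $x^*=0$, the tightened program consists of three equations whose Jacobian has rank two everywhere. It therefore satisfies the relaxed constant rank condition of [18], which does not test subfamilies of the equations, and it satisfies ACQ.

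However, $X^S(\tau)=\{0\}$ for all $\tau$, and the products are inactive. The KKT equation requires the multiplier of $G_3\ge0$ to be $-1$. Hence no relaxed problem has a KKT point.

### 3.2 The Scheme by Lin and Fukushima

This scheme uses the constraints

$$
G_i(x)H_i(x)\le t^2,\qquad (G_i(x)+t)(H_i(x)+t)\ge t^2 .
$$

The results in [10] are the same for this scheme as for that of Scholtes. Without MPEC-MFCQ, the two behave differently.

**Example 3.3** Consider

$$
\min x_1\quad\text{s.t.}\quad x_1+x_2=0,\quad x_1\ge0,\ x_2\ge0,\ x_1x_2=0 .
$$

The functions $h,G,H$ are linear, so MPEC-CRCQ and MPEC-CPLD hold at the solution $x^*=0$. On the line $x_1+x_2=0$, the second relaxed constraint becomes $-x_1^2\ge0$. The origin is therefore the only feasible point of each relaxed problem.

All active gradients there are multiples of $(1,1)^T$, whereas $\nabla f=(1,0)^T$. Thus there is no KKT point, and even GCQ fails for every $t>0$.

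### 3.3 The Scheme by Steffensen and Ulbrich

The program $R^{SU}(t)$ imposes $G_i(x)\ge0$, $H_i(x)\ge0$ and

$$
\Phi_i(x):=G_i(x)+H_i(x)-\vartheta_t\big(G_i(x)-H_i(x)\big)\le0 .
$$

We need only the following consequences of the assumptions in [23]. The function $\vartheta_t$ is $C^1$, it equals $|s|$ for $|s|\ge t$, and

$$
|s|<\vartheta_t(s)<t,\qquad|\vartheta_t'(s)|<1\qquad(|s|<t). \tag{4}
$$

The next theorem improves [10, Theorem 3.11], from which we take the idea of passing to an auxiliary program with equations.

**Theorem 3.4** *Let MPEC-CPLD hold at $x^*\in X$. Then there are a neighborhood $N$ of $x^*$ and $\bar t>0$ such that, for $0<t<\bar t$, ACQ holds for $R^{SU}(t)$ at all its feasible points in $N$.*

**Proof.** Choose $N$ and $\bar t$ such that Remark 2.1 and Lemma 2.3 apply, constraint functions outside $\mathcal F$ do not vanish on $N$, and each $G_i,H_i\notin\mathcal F$ exceeds $\bar t$ on $N$. Let $\hat x\in N$ be feasible for $R^{SU}(t)$ with $t<\bar t$.

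Suppose that $\Phi_i(\hat x)=H_i(\hat x)=0$. By (4), we have $G_i(\hat x)\ge t$, so $\nabla\Phi_i(\hat x)=2\nabla H_i(\hat x)$. Replace the two constraints $H_i\ge0$ and $\Phi_i\le0$ by $H_i=0$. Proceed symmetrically when $\Phi_i(\hat x)=G_i(\hat x)=0$. The resulting auxiliary program has the same linearized cone at $\hat x$. Its feasible set contains $\hat x$ and is contained in that of $R^{SU}(t)$, since $\vartheta_t(s)\ge|s|$.

For any remaining active $\Phi_i$, both $G_i(\hat x)$ and $H_i(\hat x)$ are positive. This forces $|G_i(\hat x)-H_i(\hat x)|<t$, and then $G_i(\hat x)+H_i(\hat x)<t$ by (4). Hence $G_i,H_i\in P(\hat x)$. Again by (4), $\nabla\Phi_i(\hat x)$ is a combination of their gradients with positive coefficients.

Lemma 2.3 shows that these constraints have coefficient zero in every positive-linear dependence of the auxiliary program. By Remark 2.1, that program satisfies CPLD, and hence ACQ, at $\hat x$. Its tangent cone thus equals the common linearized cone and is contained in the tangent cone of $R^{SU}(t)$. This proves ACQ for $R^{SU}(t)$. □

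The conclusion cannot be strengthened to CPLD, by [10, Example 3.10].

### 3.4 The Schemes by Kadrani et al. and by Kanzow and Schwartz

For completeness, we record what the standard example of Scheel and Scholtes [20] says about these two schemes. We claim no novelty for this observation.

**Example 3.5** Minimize $x_1+x_2-x_3$ subject to $x_3\le4x_1$, $x_3\le4x_2$ and complementarity of $x_1$ and $x_2$. MPEC-MFCQ and MPEC-CRCQ both hold at the origin.

Each of the two relaxations implies $\min\{x_1,x_2\}\le t$. The objective is therefore at least $-2t$, and the feasible point $(t,t,4t)$ is optimal. At this point, the relaxed complementarity constraint has zero gradient and the lower bounds are inactive. The multipliers of the two linear inequalities would both have to equal $1/4$ and to have sum one. So GCQ fails.

Table 1 summarizes the section. All statements are local and concern small $t$.

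| Relaxation | Result in [10] | Under MPEC-CPLD |
|---|---|---|
| Scholtes | MPEC-MFCQ ⇒ MFCQ | CPLD holds |
| Lin–Fukushima | MPEC-MFCQ ⇒ MFCQ | GCQ can fail |
| Steffensen–Ulbrich | MPEC-LICQ ⇒ ACQ | ACQ holds |
| Kadrani et al., Kanzow–Schwartz | MPEC-LICQ ⇒ GCQ | GCQ can fail |

Table 1: Regularity of the relaxed problems

## 4 Preservation of the Constant Rank Condition

It remains to consider CRCQ for the Scholtes scheme. This condition has consequences that CPLD lacks. For $C^2$ data, at a local minimizer satisfying CRCQ, every Lagrange multiplier makes the Hessian of the Lagrangian positive semidefinite on the critical cone [1].

The following example shows that the relaxation can destroy both CRCQ and this consequence. It uses a family of quadratic forms of the type employed by Arutyunov [6] and Anitescu [4].

**Example 4.1** Let $(x,y)\in\mathbb R\times\mathbb R^2$ and $f(x,y)=-x+\|y\|^4$. For $i=1,2,3$, put $e_i:=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)^T$ and

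$$
G_i=x,\qquad H_i=1+q_i(y),\qquad q_i(y):=8(e_i^Ty)^2-5\|y\|^2 .
$$

Every nonzero $y$ makes an angle of at most $\pi/6$ with one of the lines $\mathbb Re_i$, so $\max_iq_i(y)\ge\|y\|^2$. The origin is the unique solution of the MPEC. It satisfies MPEC-CRCQ, since $\mathcal F$ consists of three copies of $x$.

The unique solution of $R^S(t,t,t)$ is $(t,0)$. Its multipliers are the vectors $\delta\ge0$ with $\sum_i\delta_i=1$, and its critical cone is $\{0\}\times\mathbb R^2$. On this subspace, the Hessian of the Lagrangian is $t\sum_i\delta_i\nabla^2q_i$, which has trace $-4t$. Thus no multiplier satisfies the second order condition, and CRCQ fails.

### 4.1 Schemes That Treat All Pairs Alike

Let $C:=\{(a,b)\ge0\mid ab=0\}$. A *uniform scheme* assigns to each $t>0$ finitely many $C^1$ functions $\phi_j(\cdot\,;t):\mathbb R^2\to\mathbb R$. We require that the sets

$$
S(t):=\{(a,b)\mid\phi_j(a,b;t)\le0\text{ for all }j\}
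$$

contain $C$, and that every limit of points in $S(t_k)$ with $t_k\downarrow0$ belongs to $C$. The relaxed problem imposes $\phi_j(G_i(x),H_i(x);t)\le0$ for all $i$ and $j$. The schemes in [13, 17, 21, 23] are uniform.

**Theorem 4.2** *For every uniform scheme, there is an MPEC with $C^\infty$ data, $n=l=2$ and $m=p=0$ with the following properties. MPEC-CRCQ holds at the origin, and there are $t_k\downarrow0$ and $x^k\to0$ such that $x^k$ is feasible for the relaxed problem with parameter $t_k$ and violates CRCQ.*

**Proof.** We use

$$
(G_1,H_1)=(x_1,x_2),\qquad(G_2,H_2)=(x_1,\psi(x_2)),
$$

where $\psi(0)=0$ and $\psi'(0)=1$. MPEC-CRCQ then holds at the origin.

If the planar systems defining $S(t_k)$ violate CRCQ at feasible points $x^k\to0$ for some $t_k\downarrow0$, we take $\psi$ to be the identity. We may therefore assume that these systems satisfy CRCQ at all feasible points in a fixed neighborhood of the origin, for all small $t$.

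*Step 1: For each small $r>0$ and all sufficiently small $t$, some constraint is active at a point of $S(t)\cap[-2r,2r]^2$ where both its partial derivatives are nonzero.*

Suppose that there is no such point, and let $\bar x\in S(t)\cap[-r,r]^2$. By CRCQ, active constraints with zero gradient at $\bar x$ vanish nearby. The other active gradients are parallel to a coordinate axis.

If some are parallel to the $j$-th axis, let $\xi_j$ be one of the corresponding constraints, with its sign chosen so that $\partial_j\xi_j(\bar x)>0$. By Lemma 2.2, the others are locally strictly monotone functions of $\xi_j$. If there are none, put $\xi_j:=x_j-\bar x_j$. Then $(\xi_1,\xi_2)$ are local coordinates, and near $\bar x$ we have

$$
S(t)=\{x\mid \xi_1(x)\in K_1,\ \xi_2(x)\in K_2\},\qquad K_j\in\{\mathbb R,\mathbb R_+,\mathbb R_-,\{0\}\}.
$$

If $K_1\ne\mathbb R$, the constraint $\pm\xi_1$ is active along the feasible arc $\{\xi_1=0,\ \xi_2\in K_2\}$. Our supposition gives $\partial_2\xi_1=0$ there, so this arc is a vertical segment, possibly reduced to a point. Likewise, if $K_2\neq\mathbb R$, the arc $\{\xi_1\in K_1,\ \xi_2=0\}$ is horizontal. These arcs form the local boundary of $S(t)$. Consequently $S(t)$ agrees with the convex set $\bar x+K_1\times K_2$ near $\bar x$.

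The Tietze–Nakajima theorem [24] states that a closed, connected, locally convex subset of Euclidean space is convex. Hence the component of $S(t)\cap[-r,r]^2$ containing $C\cap[-r,r]^2$ is convex, and so it contains $(r/2,r/2)$. This is impossible for small $t$.

*Step 2: Choice of $\psi$.*

Step 1 provides $t_k\downarrow0$, points $x^k=(a_k,b_k)\in S(t_k)$ tending to zero, and constraints $\phi^k$ active at $x^k$ with both partial derivatives nonzero.

The set $B:=\{0,b_1,b_2,\dots\}$ is countable and compact. We can therefore choose inductively disjoint nondegenerate compact intervals $I_j\subset\mathbb R\setminus B$ whose midpoints $m_j$ accumulate at every $b_k$. Let $\omega_j$ be smooth and supported in $I_j$, with $\omega_j(m_j)=0\ne\omega_j'(m_j)$. Scale it so that its $C^j$-norm is at most $2^{-j}$. The function $\psi(b):=b+\sum_j\omega_j(b)$ is smooth and satisfies

$$
\psi(b)=b,\ \ \psi'(b)=1\quad(b\in B),\qquad\psi(m_j)=m_j,\ \ \psi'(m_j)\ne1 .
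$$

Thus $x^k$ is feasible for the relaxed problem, and the active constraints $\phi^k(x_1,x_2)$ and $\phi^k(x_1,\psi(x_2))$ have equal gradients there. At the points $(a_k,m_j)$ close to $x^k$, their gradients have the form $(u,v)$ and $(u,v\psi'(m_j))$ with $uv\neq0$, and are independent. Hence CRCQ fails at $x^k$. □

### 4.2 The Scholtes Scheme with Individual Parameters

We now consider parameter rules of the form

$$
\tau_i(t)=\kappa_i\,t^{\alpha_i}(1+o(1))\quad(t\downarrow0),\qquad\kappa_i>0,\ \alpha_i>0 . \tag{5}
$$

Such a rule *preserves CRCQ* if the following is true for every MPEC with $l$ pairs and every $x^*\in X$ satisfying MPEC-CRCQ: there are a neighborhood $N$ of $x^*$ and $\bar t>0$ such that CRCQ holds for $R^S(\tau(t))$ on $N\cap X^S(\tau(t))$ whenever $0<t<\bar t$.

For $u\ge0$, let $E_u:(0,\infty)\to\mathbb R$ be the function equal to one on $(0,u]$ and zero elsewhere. In particular, $E_0=0$.

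**Definition 4.3** *A vector $\alpha\in(0,\infty)^l$ is* resonant *if there are splittings $\alpha_i=u_i+v_i$ with $u_i,v_i\ge0$ such that the $l$ functions $E_{u_i}+E_{v_i}$ are linearly dependent.*

Any vector with two equal entries is resonant. So is $(1,2)$, by the splittings $1=1+0$ and $2=1+1$. In general, a dependence among these integer-valued step functions can be chosen with rational coefficients $\delta_i$, and integration gives $\sum_i\delta_i\alpha_i=0$. Hence rationally independent exponents are nonresonant.

**Theorem 4.4** *The rule (5) preserves CRCQ if and only if $\alpha$ is nonresonant. More precisely:*

*(a) Let $\alpha$ be nonresonant and let MPEC-CRCQ hold at $x^*\in X$. For all small $t$ and all $x\in X^S(\tau(t))$ in a fixed neighborhood of $x^*$, the active product gradients are linearly independent modulo $\operatorname{span}\{\nabla F(x)\mid F\in Z(x)\}$, and CRCQ holds.*

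*(b) If $\alpha$ is resonant, there is an MPEC satisfying MPEC-CRCQ at the origin for which CRCQ fails at points of $X^S(\tau(t_k))$ tending to the origin, where $t_k\downarrow0$. If $\tau_i(t)=\kappa_it^{\alpha_i}$, the data can be chosen affine, and the failure occurs for every $t>0$.*

**Proof.** (a) Suppose that the independence statement fails. Then there are $t_k\downarrow0$ and feasible points $x^k\to x^*$, with fixed $Z=Z(x^k)$ and $J=J(x^k;\tau(t_k))$, and unit vectors $\delta^k\to\delta$ such that

$$
\sum_{i\in J}\delta_i^k\left(\frac{\nabla G_i(x^k)}{G_i(x^k)}+\frac{\nabla H_i(x^k)}{H_i(x^k)}\right)\in\operatorname{span}\{\nabla F(x^k)\mid F\in Z\}. \tag{6}
$$

For $i\in J$, the numbers $G_i(x^k)$ and $H_i(x^k)$ are positive and bounded, and their product is $\tau_i(t_k)$. Along a subsequence, the limits

$$
u_i:=\lim_{k\to\infty}\frac{\log G_i(x^k)}{\log t_k},\qquad v_i:=\lim_{k\to\infty}\frac{\log H_i(x^k)}{\log t_k}
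$$

therefore exist, are nonnegative, and have sum $\alpha_i$. We call them the *levels* of $G_i$ and $H_i$. A function of positive level vanishes at $x^*$ and so belongs to $\mathcal F$.

Fix $s>0$ not exceeding the largest level. Apply Lemma 2.4 to the family consisting of $Z$ and the functions of level at least $s$. The resulting directions satisfy $\|d^k\|\le t_k^{s-o(1)}$ and are orthogonal to the span in (6). If $F$ has level $s'$, then

$$
\frac{\nabla F(x^k)^Td^k}{F(x^k)}\ \to\ \begin{cases}1,&s'\ge s,\\0,&s'<s.\end{cases}
$$

The first case is part of Lemma 2.4. The second follows from $F(x^k)=t_k^{s'+o(1)}$ and the boundedness of $\nabla F(x^k)$. Taking the inner product of (6) with $d^k$ and passing to the limit yields

$$
\sum_{i\in J}\delta_i\big(E_{u_i}(s)+E_{v_i}(s)\big)=0 .
$$

This equation is trivial for larger $s$, so it holds for all $s>0$. Since $\delta\ne0$, the vector $\alpha$ is resonant, a contradiction.

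To deduce CRCQ, take $Z'\subseteq Z(x)$ and $J'\subseteq J(x;\tau(t))$. By MPEC-CRCQ, the gradients of $Z'$ have constant rank $r$ near $x$. Together with the product gradients from $J'$, they have rank $r+|J'|$ at $x$. Nearby, this rank cannot be larger, and by continuity it cannot be smaller.

(b) Assume first that $\tau_i(t)=\kappa_it^{\alpha_i}$. Choose splittings as in Definition 4.3 and a minimal dependent index set $J$. The corresponding relation $\delta\in\mathbb R^J$ is unique up to scaling and has no zero entry.

We refer to the elements $\nu$ of $J\times\{G,H\}$ as *factors*. The factors $(i,G)$ and $(i,H)$ have levels $s_\nu=u_i$ and $s_\nu=v_i$, respectively. For $\lambda\in\mathbb R^J$, put $\lambda_\nu:=\lambda_i$ for both factors of pair $i$. Let $\Sigma$ be the set of positive levels that occur. A combination of our step functions vanishes exactly when all its jumps vanish. Thus the solutions of

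$$
\sum_{\nu:\,s_\nu=s}\lambda_\nu=0\qquad(s\in\Sigma) \tag{7}
$$

are precisely the multiples of $\delta$.

Introduce variables $x_s$ $(s\in\Sigma)$, $y$ and $z$, and use the convention $x_0:=1$. With coefficients $a_\nu,b_\nu$ to be specified, set

$$
F_\nu:=x_{s_\nu}+a_\nu y+b_\nu z .
$$

Our MPEC has objective zero, the equation $h:=y=0$, and the pairs

$$
(G_i,H_i):=(\kappa_iF_{(i,G)},F_{(i,H)})\quad(i\in J),\qquad(G_i,H_i):=(1,0)\quad(i\notin J).
$$

The origin is feasible, because each pair in $J$ has a factor of positive level. The data are affine, so MPEC-CRCQ holds.

Let $\zeta(t)$ be the point with $x_s=t^s$ and $y=z=0$. It is feasible for $R^S(\tau(t))$, all products in $J$ are active there, and $\zeta(t)\to0$ as $t\downarrow0$. Near $\zeta(t)$ all $F_\nu$ are positive. The gradients of $h$ and of the products in $J$ are dependent exactly when

$$
\sum_{\nu:\,s_\nu=s}\frac{\lambda_\nu}{F_\nu}=0\quad(s\in\Sigma),\qquad\sum_\nu\frac{\lambda_\nu b_\nu}{F_\nu}=0 \tag{8}
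$$

has a solution $\lambda\ne0$. We choose the coefficients so that $\delta$ solves (8) at $\zeta(t)$, while (8) has only the zero solution at points arbitrarily close to $\zeta(t)$. This violates CRCQ. Coefficients not mentioned below are zero.

*Case 1: Two distinct factors $\nu,\nu'$ have the same positive level $s$ and satisfy $\delta_\nu\delta_{\nu'}>0$.*

Put $b_\nu:=\delta_{\nu'}$ and $b_{\nu'}:=-\delta_\nu$. Then $\delta$ solves (8) at $\zeta(t)$. Now change $z$ to a small nonzero value. The equations for levels other than $s$ are unaffected. Adding $x_s$ times the equation for level $s$ to $z$ times the last equation gives the equation of (7) for level $s$. So any solution of (8) is a multiple of $\delta$. But for $\lambda=\delta$, the last sum in (8) is

$$
\delta_\nu\delta_{\nu'}\left(\frac1{F_\nu}-\frac1{F_{\nu'}}\right),
$$

which is nonzero because $F_\nu-F_{\nu'}=(\delta_\nu+\delta_{\nu'})z\ne0$.

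*Case 2: There are no such factors.*

By (7), each positive level then belongs to exactly two factors, which come from different pairs. The number of factors of level zero is $2|J|-2|\Sigma|$. System (7) has rank $|J|-1\le|\Sigma|$, so this number is zero or two. If it is two, the factors $\nu,\nu'$ concerned come from different pairs, since all $\alpha_i$ are positive. In that event, put $b_\nu:=\delta_{\nu'}$ and $b_{\nu'}:=-\delta_\nu$.

At $\zeta(t)$, system (8) now has exactly $|J|$ nontrivial equations. Each is satisfied by $\delta$ and fixes the ratio of two entries of $\lambda$. Regard these equations as the edges of a multigraph on $J$. Every vertex has degree two. The graph is connected, since otherwise the restriction of $\delta$ to a component would be another solution of (7). Hence it is a cycle.

Put $a_\nu:=1$ for one factor of positive level, and change $y$ to a small nonzero value. Exactly one equation of (8) changes, and $\delta$ no longer satisfies it. The remaining edges form a spanning path, so they still force $\lambda$ to be a multiple of $\delta$. Thus $\lambda=0$.

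This proves (b) for exact powers. For a general rule, write $\tau_i(t)=\kappa_it^{\alpha_i}(1+\rho_i(t))$ with $\rho_i(t)\to0$. By interchanging $u_i$ and $v_i$, we may assume that $u_i>0$ for $i\in J$. Choose $t_k\downarrow0$ with $t_{k+1}^s<t_k^s/4$ for all $s\in\Sigma$. Let $\omega$ be smooth, supported in $(1/2,2)$, and equal to one near $1$. Define

$$
\psi_i(r):=r\Big(1+\sum_k\rho_i(t_k)\,\omega(r/t_k^{u_i})\Big).
$$

The summands have disjoint supports and $\rho_i(t_k)\to0$. Hence $\psi_i$ is $C^1$, with $\psi_i(0)=0$ and $\psi_i'(0)=1$.

For $i\in J$, replace $G_i$ by $\kappa_i\psi_i(F_{(i,G)})$. Near the origin this multiplies its gradient by a positive scalar, so MPEC-CRCQ persists. Near $\zeta(t_k)$ it multiplies $G_i$ by the constant $1+\rho_i(t_k)$. Therefore $\zeta(t_k)$ is feasible for $R^S(\tau(t_k))$, the same products are active, and the ranks computed above are unchanged. □

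In the situation of part (a), the multipliers of the product constraints are unique at every KKT point near $x^*$. For $C^2$ data, the second order condition of [1] also holds at every local minimizer near $x^*$, so the behavior in Example 4.1 is excluded.

### 4.3 An Exponential Lower Bound

Suppose that the $\tau_i$ are polynomials that vanish at zero and are positive for small $t>0$. Then (5) holds, with $\alpha_i$ the order of vanishing of $\tau_i$. Let $D(l)$ be the least value of $\max_i\deg\tau_i$ among all such rules that preserve CRCQ. By Theorem 4.4, $D(l)$ is also the least value of $\max_i\alpha_i$ over nonresonant vectors of $l$ positive integers.

The lower bound below adapts the pigeonhole argument for sets with distinct subset sums, see [9]. Equal subset sums alone do not provide the nonnegative splittings required by Definition 4.3, so we count a restricted family of sums. We use the convention $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

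**Theorem 4.5** *For every $l\ge1$,*

$$
\mathrm{Fib}_{l+2}-1\ \le\ D(l)\ \le\ 2^l-1 .
$$

*The upper bound is provided by the rule $\tau_i(t)=t^{2^i-1}$.*

**Proof.** For the upper bound, put $\alpha_i=2^i-1$ and take arbitrary splittings. At $s=\alpha_j/2$, the function $E_{u_j}+E_{v_j}$ is nonzero. All functions with index $i<j$ vanish there, because $\alpha_i<\alpha_j/2$. Considering the largest index in a supposed relation shows that the functions are independent.

For the lower bound, let $\alpha$ be a nonresonant vector of positive integers. Its entries are distinct, so we may write

$$
0=:\alpha_0<\alpha_1<\dots<\alpha_l .
$$

Let $W$ be the set of words $e\in\{0,1\}^l$ with

$$
e_1\ge e_2\le e_3\ge e_4\le\cdots .
$$

Flipping the entries in even positions maps $W$ bijectively onto the binary words without two consecutive zeros. Hence $|W|=\mathrm{Fib}_{l+2}$. It suffices to show that the map

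$$
W\to\{0,1,\dots,\alpha_l\},\qquad e\mapsto\sum_{i=1}^le_i(\alpha_i-\alpha_{i-1})
$$

is injective.

Suppose that distinct words $e,e'$ have the same image, and put $\eta:=e-e'\in\{-1,0,1\}^l$. For each $i<l$, the differences $e_i-e_{i+1}$ and $e'_i-e'_{i+1}$ lie both in $\{0,1\}$ or both in $\{-1,0\}$. Thus $|\eta_i-\eta_{i+1}|\le1$, and the entries $1$ and $-1$ are never adjacent in $\eta$. It follows that the closed sets

$$
U^+:=\bigcup_{\eta_i=1}[\alpha_{i-1},\alpha_i],\qquad U^-:=\bigcup_{\eta_i=-1}[\alpha_{i-1},\alpha_i]
$$

are disjoint. By assumption, they have the same total length $L>0$.

Let $\beta_1<\dots<\beta_r$ be the positive boundary points of $U^+$. Each is an entry of $\alpha$. Define

$$
w_0:=0,\qquad w_j:=\beta_j-w_{j-1}\quad(j=1,\dots,r).
$$

By induction, $0<w_j\le\beta_j$ for $j\ge1$. So $\beta_j=w_{j-1}+w_j$ is a splitting allowed in Definition 4.3. Moreover, $w_r=\beta_r-\beta_{r-1}+\beta_{r-2}-\cdots$ is the total length of $U^+$. Telescoping gives

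$$
\sum_{j=1}^r(-1)^{r-j}\big(E_{w_{j-1}}+E_{w_j}\big)=E_L .
$$

The same construction for $U^-$ gives a second representation of $E_L$. The two representations use disjoint sets of entries of $\alpha$, because $U^+$ and $U^-$ have no common boundary point. Their difference is a nontrivial dependence as in Definition 4.3, which contradicts nonresonance. □

For instance, every polynomial rule that preserves CRCQ for problems with 100 complementarity pairs has a component vanishing to order greater than $10^{20}$.

## 5 Final Remarks

Of the four implications for CRCQ and CPLD proposed in [10], only the inheritance of CPLD by the Scholtes scheme is valid. It guarantees multipliers at local minimizers of the relaxed problems near any point satisfying MPEC-CPLD. The Steffensen–Ulbrich scheme has the same guarantee for small $t$, whereas the other three schemes do not.

Theorems 4.4 and 4.5 concern rules that are fixed in advance and must work for all MPECs with a given number of pairs. For one fixed problem with $C^\infty$ data satisfying MPEC-CRCQ, almost every vector $\tau$ gives CRCQ near $x^*$. This follows by applying Sard's theorem to the products on the manifolds defined by the subfamilies of $\mathcal F$, in the spirit of [7, 22].

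We have shown that $D(l)$ grows exponentially, at a rate between the golden ratio and two. We have not determined the exact rate.
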